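# Memory–Round Trade-offs for Resilient Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator that allocates $d$ resources among $N$ agents by pricing needs to remember only the price. The averaging algorithm of Turan, Uribe, Wai and Alizadeh withstands dynamic impersonation attacks, which forge at most $s<m/2$ of any $m$ consecutive messages of each agent, but it stores the last $m$ messages of every agent. We ask how much of this memory is necessary. For a constant attack fraction $s/m$, we show that the optimal number of rounds for reaching high accuracy with $M$ bits of memory is
$$\widetilde\Theta\big(m\,(1+Nd/M)^{s/(s+1)}\big),$$
provided that $s\ge\log N$ or that $M$ exceeds $N+d$ by a polylogarithmic factor. The lower bound comes from an attack that resamples agents from the coordinator's own posterior. For small $s$, the matching algorithm exploits agents whose attack budget is spent. If the coordinator's state is hidden from the attacker, the answer becomes $\widetilde\Theta(m(1+N/M))$. In both cases, a convergence rate independent of $N$ requires memory nearly linear in $N$.

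## I. Introduction

Price-based resource allocation is used in congestion control, demand response and electric vehicle charging. One reason it scales is that the coordinator keeps no record of individual users. It adds up the reported demands, adjusts the price and discards the reports.

Attacks on the uplink put this property in question. In the dynamic impersonation attack of [1], every agent can be impersonated, but only in a minority of the rounds of each time window. There may be no round in which all reports are correct. The defense in [1] computes a robust mean of each agent's last $m$ reports, so the coordinator's state grows from $d$ numbers to $Nmd$ numbers.

Our goal is to determine whether this growth is unavoidable, and how fast a coordinator with less memory can converge. Our contributions are the following.

- We prove a memory–round lower bound for all coordinators, including randomized ones with unlimited computation (Theorem 1).
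- We give a deterministic algorithm that converges linearly with $O(d+\log m)$ bits per agent, regardless of the target accuracy. For $s\ge\log N$ it is nearly optimal at every memory size (Theorem 2).
- For small $s$, we give a randomized algorithm that is polynomially faster than decoding the agents batch by batch. It attains the exponent $s/(s+1)$ of the lower bound (Theorem 3).
- We show that hiding the coordinator's state removes the factor $d$ but not the factor $N$ (Theorem 4).

**Related work:** The closest works are [1] and its successor [2], which treats Markovian corruption. Both store a window of vectors for every agent. Decentralized resource allocation with permanently Byzantine agents is studied in [3], where convergence is to a neighborhood of the optimum. In stochastic learning, [4] shows that algorithms which ignore worker identities across rounds fail, and [5] handles workers that switch behavior. These works do not quantify the number of bits needed. Finite-memory hypothesis testing against an adversary is studied in [6]. Our exposed-state attacker is the white-box adversary of [7].

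Our algorithms use several known tools: the Boyer–Moore vote [8], fingerprints [9], pooling as in group testing [10], and modular quantization [11]. The potential in our main lower bound is a form of erasure entropy [12], and the integration that controls it is the one behind the area theorem of coding theory [13]. The hidden-state lower bound is a reduction from multiparty set disjointness [14]–[16].

**Paper Organization:** Section II reduces resource allocation to computing sums. Section III defines the memory and attack models and states the main lower bound. Section IV presents the algorithms. Proofs are in the Appendix.

**Notations.** Norms are Euclidean and logarithms are in base 2. The operations $\lfloor\cdot\rfloor$ and $[\cdot]_+$ act coordinate-wise. We write $x_A=(x_i)_{i\in A}$ and $x_{-i}=x_{[N]\setminus\{i\}}$. The letters $c,C$ denote sufficiently small and sufficiently large absolute constants. The symbol $\widetilde\Theta$ hides powers of $\log(1/\varepsilon)$, where $\varepsilon$ is the target accuracy.

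## II. Overview of Price-Based Resource Allocation

We consider the problem of [1] with capacity constraints:
$$\min_{\theta_i\in\mathcal C_i}\ \frac1N\sum_{i=1}^N f_i(\theta_i)\quad\text{subject to}\quad \bar\theta:=\frac1N\sum_{i=1}^N\theta_i\preceq b .$$
Each $f_i$ is convex and continuously differentiable. Each $\mathcal C_i\subset\mathbb R^d$ is compact and convex and contains $0$. We scale so that every $\mathcal C_i$ lies in the unit ball and $\|b\|\le1$. As in [1], the target is the saddle point $(\theta^\star,\lambda^\star)$, with $\lambda\succeq0$, of
$$\mathcal L_\upsilon=\frac1N\sum_i\Big(f_i(\theta_i)+\frac\upsilon2\|\theta_i\|^2\Big)+\langle\lambda,\bar\theta-b\rangle-\frac\upsilon2\|\lambda\|^2,\qquad \upsilon\in(0,1].$$

Agent $i$ answers a price $\lambda$ with its demand
$$\theta_i(\lambda)=\arg\min_{\theta\in\mathcal C_i}\ f_i(\theta)+\tfrac\upsilon2\|\theta\|^2+\langle\lambda,\theta\rangle ,$$
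which is $(1/\upsilon)$-Lipschitz in $\lambda$. The saddle point is characterized by
$$\theta_i^\star=\theta_i(\lambda^\star),\qquad \upsilon\lambda^\star=[\bar\theta(\lambda^\star)-b]_+ .\tag{1}$$
It therefore suffices to approximate $\lambda^\star$. For a grid size $\delta$, define the rounded demands and their sum by
$$v_i(\lambda,\delta)=\lfloor\theta_i(\lambda)/\delta\rfloor,\qquad S(\lambda,\delta)=\sum_i v_i(\lambda,\delta).$$

> **Algorithm 1: Price iteration.** Start from $\lambda=0$. For $e=0,\dots,\lceil\log\frac2{\upsilon\varepsilon}\rceil-1$, set $R_e=2^{1-e}/\upsilon$ and $\delta_e=\upsilon^2R_e/(16\sqrt d)$, and repeat $\lceil2/\upsilon^2\rceil$ times:
> $$\lambda\leftarrow\delta_e\left\lfloor\frac{[\lambda+\upsilon(\delta_eS(\lambda,\delta_e)/N-b)]_+}{(1+\upsilon^2)\,\delta_e}\right\rfloor .$$

**Lemma 1.** *Every iterate of epoch $e$ is within $\frac54R_e$ of $\lambda^\star$, and the output is within $\varepsilon$ of $\lambda^\star$.*

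See Appendix A for the proof. We refer to one evaluation of $S$ as a *call*. Without an attack, a call takes one round.

## III. Problem Formulation

A coordinator with $M$ bits carries a state $\sigma_k\in\{0,1\}^M$ from one round to the next, starting from a fixed $\sigma_0$. Round $k$ has three steps.

1. The coordinator broadcasts a price $\lambda^{(k)}$ determined by $k$ and $\sigma_{k-1}$.
2. It receives a report from each agent $i$. The report is $\theta_i(\lambda^{(k)})$ unless the attacker corrupts it, in which case it is arbitrary.
3. It computes $\sigma_k$ from $k$, $\sigma_{k-1}$, the reports and fresh random coins.

The output after $T$ rounds is a function $\hat\lambda$ of $\sigma_T$. Computation and workspace within a round are unrestricted.

### A. Attack scenarios

**Assumption 1** (Dynamic impersonation [1]). *In any $m$ or fewer consecutive rounds, at most $s$ reports of each agent are corrupted, where $1\le s<m/2$. We write $\alpha=s/m$.*

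The attacker knows the instance and the algorithm and has unlimited computing power. We distinguish two scenarios.

1. *Exposed state.* Before round $k$ the attacker sees $\sigma_0,\dots,\sigma_{k-1}$. This is automatic when the coordinator is deterministic.
2. *Hidden state.* The attacker sees the broadcast prices but not the states.

Let $T^\star$ and $T^\star_{\rm hid}$ be the least numbers of rounds, in the respective scenarios, in which some $M$-bit coordinator achieves $\|\hat\lambda-\lambda^\star\|\le\varepsilon$ with probability at least $2/3$ for every instance and attack. Clearly $T^\star\ge T^\star_{\rm hid}$.

Since we study exact convergence, we take the accuracy to be polynomially small.

**Assumption 2.** *$\varepsilon\le(\upsilon/(32mNd))^2$ and $M\ge CD$, where $D:=d\log(1/\varepsilon)$.*

Under this assumption, Algorithm 1 makes $Q=O(\upsilon^{-2}\log(1/\varepsilon))$ calls, all with $\varepsilon^2\le\delta\le1$. A price or a sum occupies $O(D)$ bits. So without an attack, $O(D)$ bits and $Q$ rounds suffice. We set
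$$X:=\frac{ND}{M}\le N,\qquad \Lambda:=\log\frac{2mND}{\upsilon}=O(\log(1/\varepsilon)).$$
Up to a constant, $X$ is the factor by which one round of rounded reports exceeds the memory.

**Running Example** (One lie in three). Let $s=1$ and $m=3$. The attacker can split the agents into three classes and corrupt one class per round, so that the three round totals agree and are all wrong. A coordinator with room for $n$ vectors can instead take majorities for $n$ agents at a time. This costs about $3N/n$ rounds per call.

### B. Limitations of a Coordinator with Bounded Memory

The main lower bound rests on the following attack. Suppose that the agents' private types $x=(x_1,\dots,x_N)$ have a joint law $\mu$ on a finite product set. To *resample* a set $B$ of agents means to put $y_{B^c}=x_{B^c}$ and draw $y_B$ afresh from $\mu(\cdot\mid x_{B^c})$. The forged population $y$ again has law $\mu$.

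**Lemma 2.** *Fix $L\subseteq[N]$ and $\beta\in(0,1]$. Independently of $x$, draw $\rho$ uniformly from $[0,\beta]$, and put each element of $L$ in $B$ independently with probability $\rho$. Obtain $y$ by resampling $B$, and let $\sigma\in\{0,1\}^M$ be any randomized function of $y$. Then*
$$\sum_{i\in L}I(x_i;\sigma\mid x_{-i},B)\le M/\beta .$$

See Appendix B for the proof. The lemma holds for every $\mu$, so the attacker can apply it repeatedly to the current posterior. A coordinator that learns $\sum_i x_i$ makes every $x_i$ recoverable from $x_{-i}$, so the left-hand sides must add up to order $ND$. The remaining task is to keep the random sets $B$ within the window budget, and this produces the exponent below.

**Theorem 1.** *Under Assumptions 1 and 2, $T^\star>s$, and for every integer $1\le j\le s$,*
$$\max\{T^\star,m\}\ \ge\ m\left(\frac{\alpha^2X}{1056\,j}\right)^{j/(j+1)}.\tag{2}$$
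*In particular, if $X\ge2$ and $\alpha$ is bounded away from zero, then*
$$T^\star=\Omega\!\left(\frac{m\,X^{s/(s+1)}}{\min\{s,\log X\}}\right).\tag{3}$$

See Appendix C for the proof. The hard instances have linear costs and box constraints.

## IV. Resilient Algorithms with Bounded Memory

Each algorithm below implements the calls of Algorithm 1. Every received report is first projected onto the unit ball, divided by $\delta$ and rounded down. An uncorrupted report then equals $v_i$. We use two standard tools.

*The vote* [8] processes a sequence of symbols with one candidate and a counter that starts at zero. When the counter is zero, the next symbol is *adopted* as the candidate and the counter becomes one. Otherwise the counter rises by one on a match and falls by one on a mismatch. If some symbol has a strict majority, it is the final candidate. Hence, in $2s+1$ rounds at a fixed price, the vote recovers any fixed function of $v_i$.

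*A fingerprint* $h$ reads the $O(D)$-bit encoding of a report as a polynomial over $\mathbb F_2$ and evaluates it at a uniformly random point of a binary field of size $2^{O(\Lambda)}$. Both $h$ and its values take $O(\Lambda)$ bits. Two distinct vectors chosen independently of $h$ collide with probability at most $2^{-C\Lambda}$.

### A. Large Attack Budgets

Demands at consecutive prices are close. Their difference can therefore be recovered from short residues, even though each demand has many digits.

> **Algorithm 2: Residue aggregation.** Let $(\lambda,\delta)$ be the previous call and $(\lambda',\delta')$ the current one, and put $a=\delta/\delta'\in\{1,2\}$. Let $\chi$ be the additive residue map constructed in Appendix D. Start from $S'=aS(\lambda,\delta)$. For each batch of agents:
> 1. Broadcast $\lambda$ for $2s+1$ rounds and vote on $\chi(v_i(\lambda,\delta))$.
> 2. Broadcast $\lambda'$ for $2s+1$ rounds and vote on $\chi(v_i(\lambda',\delta'))$.
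> 3. Recover $z_i=v_i(\lambda',\delta')-a\,v_i(\lambda,\delta)$ from $\chi(z_i)$ and add it to $S'$.
>
> At the first call, the previous vectors and their sum are taken to be zero.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithms 1 and 2 form a deterministic $M$-bit coordinator that reaches accuracy $\varepsilon$ in*
$$O\!\left(\frac s{\upsilon^2}\Big(1+\frac{N(d\log(2/\upsilon)+\log m)}{M}\Big)\log\frac1\varepsilon\right)\ \text{rounds}.$$

See Appendix D for the proof.

### B. Small Attack Budgets

For small $s$, the bound (3) is polynomially below that of Theorem 2. The next algorithm shows that the exponent in (3) is attained.

**Running Example** (Spent budgets). Suppose that the attacker corrupts a fraction $\beta$ of the first round. If $\beta$ is small, most random groups of about $1/(2\beta)$ agents are correct, so $n$ stored group sums account for order $n/\beta$ agents. If $\beta$ is large, at least $\beta N$ agents give conflicting first and second reports. Their third reports must be correct and can be summed at once. Either way, order $\sqrt{Nn}$ agents are counted.

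For general $s$, the restarts of the vote identify the agents whose budgets are running out.

> **Algorithm 3: Pooled aggregation.** Put $n=\lfloor cM/(sD)\rfloor$, $U=[N]$ and $S=0$, and keep the price fixed. While $U\neq\emptyset$, set $\gamma=(|U|/n)^{1/(s+1)}$ and run one *phase*.
>
> If $\gamma<3$, vote on the full vectors of $\min\{n,|U|\}$ agents of $U$. Add the results to $S$ and remove these agents from $U$.
>
> If $\gamma\ge3$, put $g=\lfloor\gamma/3\rfloor$ and proceed as follows.
> 1. *Voting (rounds $0,\dots,2s$).* Run a vote for each $i\in U$. Adoptions can occur only in even rounds. Let $U_j$ be the set of agents that adopt in round $2j$. After that round's reports arrive, draw a fresh fingerprint $h_j$ and store $h_j$ of each adopted report. Later reports are compared with this candidate through $h_j$.
> 2. *Pooling (during the same rounds).* If $|U_j|\ge ng$, draw $n$ disjoint groups of size $g$ uniformly from $U_j$. Store each group and the sum of its reports in round $2j$.
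> 3. *Verification ($2s+1$ further rounds).* Accept the pair $(i,j)$, with $i\in U_j$, if at least $s+1$ of these reports of agent $i$ match its stored value under $h_j$. Accept a group if all its members are accepted.
> 4. Choose the $j$ with the most accepted groups. Add their sums to $S$ and remove their members from $U$.

Verification is separate from voting for a reason. Once the attacker has seen the groups, it can force restarts of the vote, but it cannot make a correct group fail verification.

**Lemma 3.** *If $|U|>n$, then conditionally on the past, a phase removes at least $n\gamma/24$ agents in expectation, under every exposed-state attack.*

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $M\ge Cs(N\Lambda+D)$. Then Algorithm 3 uses $O(s^2(1+X)^{s/(s+1)})$ expected rounds per call, and*
$$T^\star=O\!\left(\frac{s^2}{\upsilon^2}(1+X)^{s/(s+1)}\log\frac1\varepsilon\right).$$

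See Appendices E and F for the proofs. Combining the three theorems gives our main result.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $\alpha$ and $\upsilon$ bounded away from zero. If $s\ge\log N$ or $M\ge C(N\Lambda+D)\log N$, then*
$$T^\star=\widetilde\Theta\big(m\,(1+Nd/M)^{s/(s+1)}\big).$$

*Proof.* The lower bound follows from (3) when $X\ge2$ and from $T^\star>s$ otherwise. If $s\ge\log N$, then $(1+Nd/M)^{1/(s+1)}\le2$, and Theorem 2 gives the upper bound. If $s<\log N$, Theorem 3 gives it. ∎

### C. Hidden State

A secret fingerprint can be reused, so the coordinator can recognize a correct report on arrival. The dependence on $N$ nevertheless remains.

**Theorem 4.** *Under Assumptions 1 and 2,*
$$c\,s\Big(1+\frac{\alpha N}M\Big)\le T^\star_{\rm hid}\le \frac{Cs}{\upsilon^2}\Big(1+\frac{N\Lambda}M\Big)\log\frac1\varepsilon .$$
*Thus $T^\star_{\rm hid}=\widetilde\Theta(m(1+N/M))$ when $\alpha$ and $\upsilon$ are bounded away from zero.*

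See Appendix G for the proof.

### D. Remarks

- **Memory for a rate independent of $N$.** Fix $\alpha$ and $\upsilon$. By Theorem 2, $O(N(d+\log m)+D)$ bits suffice for $O(m\log(1/\varepsilon))$ rounds. When $s\ge\log N$, this speed requires $X/\log X=O(\log(1/\varepsilon))$ or $X<2$, by (3). Hence it requires $M=\Omega(Nd/\log\log(1/\varepsilon))$.
- **A single call.** On the instances of Appendix C, the sum $S(\lambda^\circ,\varepsilon/\sqrt d)$ determines $\lambda^\star$ to within $\varepsilon$. For fixed $s$ and $m$, the per-call bound of Theorem 3 is therefore optimal up to a constant factor.
- **Other agent protocols.** For $j=s$, the proof of (2) conditions on every past state. It then applies unchanged if each message is an arbitrary function of the agent's type and all prices so far. This includes the gradient-step agents of [1].
- **Random attacks.** In the experiments of [1], each uplink is compromised independently with probability $p$ in each round. The attacker can keep each compromised link with probability $\rho/p$, which produces the sets of Lemma 2 with $\beta=p$. The proof of Theorem 1, with one-round blocks and no retirement, then gives $TM\ge pND/8$.

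## V. Conclusion

Exact resilience to dynamic impersonation is incompatible with the small state that makes pricing scalable, unless the number of rounds grows polynomially with $N$. We determined the trade-off up to logarithmic factors for hidden states, and for exposed states whenever $s\ge\log N$ or $M$ exceeds $N+d$ by a polylogarithmic factor. In the remaining exposed-state regime, our bounds leave a gap of at most $d$ times logarithmic factors. We have not optimized the dependence on $\alpha$ or $\upsilon$.

## Appendix

### A. Proof of Lemma 1

Let $P_i$ be the proximal map of $f_i/\upsilon$ restricted to $\mathcal C_i$. Then $\theta_i(\lambda)=P_i(-\lambda/\upsilon)$, so
$$\lambda+\upsilon\theta_i(\lambda)=-\upsilon(I-P_i)(-\lambda/\upsilon).$$
This is nonexpansive in $\lambda$, because $I-P_i$ is. Hence
$$\Psi(\lambda)=\frac{[\lambda+\upsilon(\bar\theta(\lambda)-b)]_+}{1+\upsilon^2}$$
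is a contraction with factor $(1+\upsilon^2)^{-1}$. By (1), its fixed point is $\lambda^\star$, and $\|\lambda^\star\|\le2/\upsilon=R_0$.

A step in epoch $e$ differs from $\Psi$ by at most $2\sqrt d\,\delta_e$. If the epoch starts within $R_e$ of $\lambda^\star$, the distance after $t$ steps is at most
$$(1+\upsilon^2)^{-t}R_e+\frac{4\sqrt d\,\delta_e}{\upsilon^2}\le\Big(2^{-\upsilon^2t}+\frac14\Big)R_e .$$
This is always at most $\frac54R_e$, and it is at most $R_e/2$ when the epoch ends. Induction on $e$ proves both claims. ∎

### B. Proof of Lemma 2

For every fixed $B$, the vector $y$ has law $\mu$. So the joint law of $(y,\sigma)$ does not depend on $B$. Under this law, define
$$\varphi(A)=H(\sigma\mid y_{A^c}).$$
The function $\varphi$ is nondecreasing in $A$ and takes values in $[0,M]$.

Fix $B$. Then $\sigma$ depends on $x$ only through $x_{B^c}=y_{B^c}$. Hence $H(\sigma\mid x)=\varphi(B)$, and $I(x_i;\sigma\mid x_{-i})=0$ for $i\in B$. For $i\notin B$,
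$$H(\sigma\mid x_{-i})\le H(\sigma\mid x_{B^c\setminus\{i\}})=\varphi(B\cup\{i\}).$$
In both cases,
$$I(x_i;\sigma\mid x_{-i})\le\varphi(B\cup\{i\})-\varphi(B\setminus\{i\}).$$

Let $F(\rho)=\mathbb E[\varphi(B)\mid\rho]$. Differentiating the multilinear extension of $\varphi$ gives
$$F'(\rho)=\sum_{i\in L}\mathbb E\big[\varphi(B\cup\{i\})-\varphi(B\setminus\{i\})\mid\rho\big].$$
The sum in the lemma is therefore at most $\frac1\beta\int_0^\beta F'(\rho)\,d\rho\le M/\beta$. ∎

### C. Proof of Theorem 1

**Instances.** Let $\eta=1/\sqrt d$, $q=\lceil\varepsilon^{-1/2}\rceil$ and $\Gamma=d\log q$. Then $\Gamma\ge\max\{4,D/2\}$. Set
$$\mathcal C_i=[0,\eta]^d,\qquad b=\tfrac\eta4\mathbf 1,\qquad \lambda^\circ=\tfrac{\eta}{4\upsilon}\mathbf 1 .$$
An agent of type $x_i\in\{0,\dots,q-1\}^d$ has
$$f_i(\theta)=-\big\langle\lambda^\circ+\upsilon(\tfrac\eta2\mathbf 1+\xi_i),\theta\big\rangle,\qquad \xi_i=\frac{\eta x_i}{4q}.$$
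Its demand is the projection of $\frac\eta2\mathbf 1+\xi_i-(\lambda-\lambda^\circ)/\upsilon$ onto $\mathcal C_i$. Write $\bar\xi$ for the average of the $\xi_i$. At
$$\lambda^\star=\lambda^\circ+\frac{\upsilon}{1+\upsilon^2}\,\bar\xi,$$
no projection is active and (1) holds.

Two populations with different values of $\sum_i x_i$ thus have optimal prices at distance at least
$$\frac{\upsilon}{8qN\sqrt d}>2\varepsilon,\tag{4}$$
where we used Assumption 2. The attacker can replace all reports of the first $s$ rounds by zero. So (4) gives $T^\star\ge T^\star_{\rm hid}>s$.

**The attack.** Fix a coordinator that succeeds in $T$ rounds, and draw the types independently and uniformly. Split time into $K=\lceil T/\ell\rceil$ blocks of $\ell=\lfloor s/j\rfloor$ rounds, the last possibly shorter. A window of $m$ rounds meets at most $w=\lceil m/\ell\rceil+1$ blocks. Put
$$W=\max\{1,T/m\},\qquad \beta=\frac{\alpha}{33}W^{-1/j}.$$
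Since $\ell\ge s/(2j)$ and $m/\ell>2$,
$$w\le4j/\alpha,\qquad K\le wW.\tag{5}$$

At the start of block $\tau$, draw a fresh $\rho_\tau$ uniformly from $[0,\beta]$, and mark each agent independently with probability $\rho_\tau$. An agent *retires* permanently at the end of a block if it has $j$ marks in the last $w$ blocks. Let $L_\tau$ be the set of agents not retired before block $\tau$, and let $B_\tau$ be the set of its marked members.

Let $\mathcal H_\tau$ consist of $B_1,\dots,B_\tau$ and the coordinator's states at the ends of blocks $1,\dots,\tau$. This history determines $L_{\tau+1}$. In block $\tau$, the attacker resamples $B_\tau$ under the law of $x$ given $\mathcal H_{\tau-1}$, obtaining $y$. Throughout the block it reports the demand of type $y_i$ for each $i\in B_\tau$.

Each agent is corrupted in at most $j$ of any $w$ consecutive blocks. Since $j\ell\le s$, Assumption 1 holds with certainty.

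**Few agents retire.** The marks of one agent are independent across blocks, each with probability $\beta/2$. Take a union bound over the first of its $j$ marks and the other $j-1$. By (5), its probability of retiring is at most
$$K\binom{w-1}{j-1}\Big(\frac\beta2\Big)^j=\frac{Kj}{w}\binom wj\Big(\frac\beta2\Big)^j\le Wj\Big(\frac{2\mathrm e\beta}{\alpha}\Big)^j\le j\,6^{-j}\le\frac16 .$$
Hence $\mathbb E|L_{K+1}|\ge5N/6$.

**The potential grows slowly.** For a value $\pi$ of the history, let
$$\Delta_i(\pi)=\Gamma-H(x_i\mid x_{-i},\mathcal H_\tau=\pi)\ge0,\qquad \Phi_\tau=\mathbb E\sum_{i\in L_{\tau+1}}\Delta_i(\mathcal H_\tau).$$
Then $\Phi_0=0$. Condition on $\mathcal H_{\tau-1}$. The set $B_\tau$ is then independent of $x$. The reports in block $\tau$ are exactly those of the population $y$, so the state $\sigma$ at the end of the block is a randomized function of $y$ alone. The conditional expected increase of $\Delta_i$ equals $I(x_i;\sigma\mid x_{-i},B_\tau)$.

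Since $L_{\tau+1}\subseteq L_\tau$ and $\Delta_i\ge0$, Lemma 2 with $L=L_\tau$ gives $\Phi_\tau\le\Phi_{\tau-1}+M/\beta$. Therefore
$$\Phi_K\le KM/\beta.\tag{6}$$

**Success forces a large potential.** Let $p(\pi)$ be the failure probability given $\mathcal H_K=\pi$, so that $\mathbb E\,p(\mathcal H_K)\le1/3$. By (4), whenever the coordinator succeeds, $\hat\lambda$ and $x_{-i}$ determine $x_i$. Fano's inequality gives $\Delta_i(\pi)\ge(1-p(\pi))\Gamma-1$. Thus
$$\Phi_K\ge\Big(\frac56-\frac13\Big)N\Gamma-N\ge\frac{N\Gamma}4\ge\frac{ND}8 .\tag{7}$$

Combining (5)–(7),
$$\frac{4jW}{\alpha}\ge K\ge\frac{\beta X}8=\frac{\alpha X}{264}W^{-1/j}.$$
This rearranges to (2).

For (3), choose $j=\min\{s,\lceil\log X\rceil\}$, so that $X^{j/(j+1)}\ge\frac12X^{s/(s+1)}$. Finally, $T^\star>s$ implies $T^\star\ge\alpha\max\{T^\star,m\}$. ∎

### D. Proof of Theorem 2

Suppose that the previous call lies in epoch $e$. Lemma 1 gives $\|\lambda'-\lambda\|\le\frac52R_e$, and $\delta'\ge\delta_e/2$. Hence
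$$\|z_i\|\le\frac{\|\theta_i(\lambda')-\theta_i(\lambda)\|}{\delta'}+2\sqrt d\le\frac{82\sqrt d}{\upsilon^3}=:A .$$
At the first call, $\|z_i\|\le1/\delta_0+\sqrt d\le A$ as well.

Let $\mathcal B$ be the set of integer points of norm at most $2A$. Their unit cubes are disjoint and lie in a ball of radius $2A+\sqrt d/2$. Comparing volumes gives $|\mathcal B|\le(C/\upsilon^3)^d$.

Choose a prime $P$ with $|\mathcal B|<P\le2|\mathcal B|$. Every nonzero $z\in\mathcal B$ is nonzero modulo $P$. For a uniform $\omega\in\mathbb F_P^d$, we therefore have $\langle\omega,z\rangle\equiv0$ with probability $1/P$. So some $\omega$ avoids this for all nonzero $z\in\mathcal B$. Fix it and define $\chi(z)=\langle\omega,z\rangle\bmod P$. This map is additive, and it is injective on the integer points of norm at most $A$.

The votes return both residues exactly. So $\chi(z_i)$, and with it $z_i$, is recovered exactly. By induction, every call is correct.

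An agent in the current batch needs $O(d\log(2/\upsilon)+\log m)$ bits. The prices, sums and indices need $O(D)$ bits in total. A call thus uses
$$O\big(1+N(d\log(2/\upsilon)+\log m)/M\big)$$
batches of at most $4s+2$ rounds. Multiplying by $Q$ proves the theorem. ∎

### E. Proof of Lemma 3

If $\gamma<3$, the phase removes $n\ge n\gamma/3$ agents. So assume $\gamma\ge3$.

Let $Z_j\subseteq U_j$ be the set of agents whose adopted report in round $2j$ differs from $v_i$. A *collision* occurs if such a report has the same value as $v_i$ under $h_j$. Each $h_j$ is drawn after $U_j$ and the reports of round $2j$ are fixed. So the probability of a collision in the phase is at most $(s+1)N2^{-C\Lambda}\le1/2$.

Define $V_j=\bigcup_{j'\ge j}U_{j'}$. Then $V_0=U$ and $V_{s+1}=\emptyset$.

**Without a collision, $Z_j\subseteq V_{j+1}$.** Suppose that $i\in Z_j$ never adopts again. Its rounds $0,\dots,2j-1$ split into segments, each running from an adoption until the counter returns to zero. Counting the adoption as a match, exactly half the reports of each segment match the candidate. All uncorrupted reports of a segment fall in the same half. So at least $j$ of these $2j$ reports are corrupted.

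In rounds $2j,\dots,2s$ the counter stays positive, so at least $s-j+1$ reports match. They are all corrupted, because $v_i$ does not match. This gives $s+1$ corruptions in $2s+1\le m$ rounds, contradicting Assumption 1.

**Without a collision, some index is productive.** Call $j$ *productive* if $|U_j|\ge ng$ and $|Z_j|\le|U_j|/(2g)$. Take the first $j\le s$ with $|V_{j+1}|\le|V_j|/(3g)$. Since $3g\le\gamma$,
$$|V_j|\ge\frac{|U|}{(3g)^j}\ge\frac{|U|}{\gamma^s}=n\gamma\ge3ng .$$
It follows that
$$|U_j|\ge|V_j|-|V_{j+1}|\ge\tfrac23|V_j|\ge ng,\qquad |Z_j|\le|V_{j+1}|\le\frac{|U_j|}{2g}.$$

**Expected progress.** Let $J$ be the first productive index. It exists with probability at least $1/2$. The event $\{J=j\}$ is determined before the groups of round $2j$ are drawn. Given this event and the past, each of those groups avoids $Z_j$ with probability at least $1-g|Z_j|/|U_j|\ge1/2$.

A group that avoids $Z_j$ is accepted whatever the attacker does later, because each member has at least $s+1$ uncorrupted verification reports. Step 4 removes at least as many agents as the accepted groups of index $J$ contain. The expected number removed is therefore at least $ng/4\ge n\gamma/24$. ∎

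### F. Proof of Theorem 3

For each $j\le s$, a phase stores $O(\Lambda)$ bits per agent and $n$ sums. The total is $O(s(N\Lambda+nD))$ bits. With suitable constants, the hypothesis on $M$ ensures that this is at most $M$, that $n\ge1$, and that $N/n=O(sX)$.

The function $\psi(u)=(u/n)^{s/(s+1)}$ is concave, and $\psi'(|U|)\ge1/(2n\gamma)$. By Lemma 3, each phase with $|U|>n$ lowers $\psi(|U|)$ by at least $1/48$ in conditional expectation. Once $|U|\le n$, one phase finishes the call. The expected number of phases per call is thus at most
$$\bar P:=48(N/n)^{s/(s+1)}+1 .$$
Each phase takes at most $4s+2$ rounds, which gives the per-call bound.

Run Algorithm 1 with these calls, and stop after $\lceil6Q\bar P\rceil$ phases. By Markov's inequality, the run is cut short with probability at most $1/6$.

The number of adopted reports in the run is at most $\lceil6Q\bar P\rceil(s+1)N=2^{O(\Lambda)}$. For a large enough constant in the fingerprint length, a collision therefore occurs with probability at most $1/6$.

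Without a collision, a wrong report matches at most $s$ verification reports, so every accepted group sum is correct. Each agent is added exactly once, so every completed call is exact. Lemma 1 gives success probability at least $2/3$. ∎

### G. Proof of Theorem 4

**Upper bound.** At the start of each call, draw a new secret fingerprint $h$. Process the agents in batches of size $\Theta(M/\Lambda)$, on a fixed schedule. For each batch, use $2s+1$ rounds to vote on $h(v_i)$. During the next $s+1$ rounds, add to the sum the first report of agent $i$ that has this fingerprint. Such a report exists, since one of these rounds is uncorrupted.

The price is constant during the call and is fixed before $h$ is drawn. So all reports in the call are independent of $h$. An error requires a wrong report to collide with $v_i$. A union bound over the $QN(s+1)=2^{O(\Lambda)}$ relevant reports makes the total error probability at most $1/3$. Each call takes $O(s(1+N\Lambda/M))$ rounds.

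**Lower bound.** We use the following result [14], [15]; see also [16, Section 1]. Suppose that $\kappa$ players hold sets $A_0,\dots,A_{\kappa-1}\subseteq[N]$. The sets are promised either to be pairwise disjoint, or to have exactly one element common to all and be otherwise pairwise disjoint. Every randomized blackboard protocol that distinguishes the two cases with probability at least $2/3$ communicates $\Omega(N/\kappa)$ bits.

Take $\kappa=\lceil m/s\rceil\le2/\alpha$ and the instances of Appendix C. Give agent $i$ type $(1,0,\dots,0)$ if it belongs to all the sets, and type $0$ otherwise.

Split time into blocks of $s$ rounds. In block $\tau$, the attacker makes agent $i$ appear to have type $(1,0,\dots,0)$ if $i\in A_{\tau\bmod\kappa}$, and type $0$ otherwise. By the promise, each agent is corrupted only in blocks of at most one residue class modulo $\kappa$. Since $\kappa s\ge m$, Assumption 1 holds. The attack does not use the coordinator's state.

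Player $\tau\bmod\kappa$ can simulate block $\tau$ from its own set and write the resulting state on the blackboard. By (4), the final output decides the disjointness instance with probability at least $2/3$. Hence $\lceil T/s\rceil M=\Omega(\alpha N)$. Together with $T>s$, this proves the lower bound. ∎
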